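# A LOWER BOUND BEYOND THE DIMENSION FOR RANDOMIZED LIMITED-MEMORY ITERATIVE SOLVERS UNDER GAUSSIAN ROUNDING ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In exact arithmetic the conjugate gradient method solves a positive definite system of order $N$ in at most $N$ steps, whatever its condition number $\kappa$. We prove that this property cannot be recovered by limited-memory black-box solvers when rounding errors are independent and Gaussian. The solvers considered store $q$ vectors and use matrix-vector products, linear combinations, inner products, and Gaussian random vectors. They have unlimited scalar memory but no access to coordinates. The errors have relative size $2^{-B}$, where $N,\kappa\le 2^B$. For every $\theta\in(0,1/2)$, we show that $\kappa^{1/2-\theta}$ vector operations are necessary on some system, provided that $qB$ is at most a sufficiently small power of $\min\{N,\kappa\}$. The exponent $1/2$ is optimal, and $N$ may be polylogarithmic in $\kappa$. For large $N$, even $N^{1-\theta}$ stored vectors leave a cost of $\kappa^{\theta/10}$ operations if $B\le N^{\theta/100}$ and $\kappa\ge N^{45}$. As an application, the inner iteration bound of Lu, Monteiro, and O'Neal for convex quadratic programming is nearly optimal in this model for solvers with polylogarithmic storage and precision, even when it is superpolynomial in the dimension.

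**Key words.** iterative linear solver, finite precision, random rounding errors, limited memory, lower bounds, augmented normal equation, interior-point methods

**AMS subject classifications.** 65F10, 65G50, 68Q17, 90C20, 90C51

## 1. Introduction.

In this paper we establish a lower bound on the work of iterative linear solvers that store few vectors and commit random rounding errors. We study the system

$$Wu=v, \tag{1}$$

where $W$ is symmetric positive definite, of order $N$ and condition number $\kappa$.

The question comes from the interior-point method of Lu, Monteiro, and O'Neal [12] for convex quadratic programming (CQP). Each outer iteration of that method applies an iterative solver to an *augmented normal equation* (ANE) with matrix $\tilde A\tilde D^2\tilde A^T$. After maximum weight basis (MWB) preconditioning, the ANE has the form (1) with $\kappa\le\varphi_{\tilde A}^2$, where $\varphi_{\tilde A}$ depends only on $\tilde A$ [16]. Hence $\mathcal O(\varphi_{\tilde A}\log(n\varphi_{\tilde A}))$ conjugate gradient (CG) steps suffice for a CQP with $n$ variables [12, Theorem 3.5]. In section 5 of [12] it is noted that this estimate is usually weaker than the bound $N$ given by finite termination, that finite termination is lost in finite precision, and that the effect of finite precision is open. This leaves a basic question. In finite precision, is a bound of order $\sqrt\kappa\gg N$ the true cost, or can a better solver restore a cost polynomial in $N$ without storing an essentially dense matrix?

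We answer this question for black-box solvers with $q$ vector registers and independent Gaussian errors of relative size $2^{-B}$, where $N,\kappa\le 2^B$. If $qB$ is at most a small power of $\min\{N,\kappa\}$, then nearly $\sqrt\kappa$ vector operations are necessary. If $q\le N^{1-\theta}$, $B\le N^{\theta/100}$, and $\kappa\ge N^{45}$, a fixed power of $\kappa$ is still necessary for large $N$. The hard system is explicit. The solver may be randomized and may be designed for that particular system.

Randomness is the main obstacle to a proof. With random errors there is no adversary to choose them. Moreover, the random vectors seen in a long run span the whole space. Indeed, a solver that was told $g^T(W^{-1}v-u)$ for each random vector $g$ could reduce its expected squared error by the factor $1-1/N$ per step, up to rounding, with three registers and no products at all. So it is not enough to describe which vectors a solver can form. One must show that it cannot learn the coefficients it needs. We do this by simulating many rounds of a solver with a single round on a system that has one spectral scale fewer.

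The closest earlier work concerns CG and the Lanczos method. Greenbaum [8] bounded their finite precision convergence by polynomial approximation on small intervals around the eigenvalues. Musco, Musco, and Sidford [18] found spectra with polylogarithmically many points for which such polynomials need degree $\Omega(\kappa^{1/5})$. They expected the exponent $1/2$, and they stressed that their result bounds polynomials rather than algorithms. See [1, 21] for recent work and [9] for probabilistic models of rounding. Lower bounds for randomized matrix-vector algorithms in exact arithmetic appear in [4, 5, 7, 19]; these cannot exceed $N$. Tradeoffs between memory and queries are known for nonsmooth convex optimization, feasibility problems, and regression from samples [3, 13, 14, 20, 23]. They allow arbitrary algorithms but concern different oracles.

Several ingredients of our proof have precedents. Spectra with many scales were used in [11, 18], and Wishart matrices were used in [5] to show that block Krylov moments carry little information. The induction is modeled on round elimination in communication complexity [15]. The sampler of subsection 4.3 uses the power series idea behind Bernoulli factories [10].

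The rest of the paper has four sections. Section 2 defines the solvers, states the main results, and applies them to the ANE. Section 3 constructs the hard system and derives the lower bound from three lemmas. Section 4 proves these lemmas, and section 5 discusses the scope of the results.

### 1.1. Terminology and notation.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $s_{\min}(\Omega)=\min_{\|x\|=1}\|\Omega x\|$. A *Gaussian matrix* has independent standard normal entries. The *distance* between probability laws is total variation distance.

The Chebyshev polynomials of the interval $[0,1]$ are denoted by $T_0,T_1,\dots$. For a matrix polynomial $P(\lambda)=\sum_j\lambda^jP_j$, we set

$$\|P\|_\infty=\max_{0\le\lambda\le1}\|P(\lambda)\|,\qquad \Omega\circ_WP=\sum_jW^j\Omega P_j .$$

When $W$ is diagonal, this operation multiplies row $i$ of $\Omega$ by $P(W_{ii})$. Thus $(\Omega\circ_WP)\circ_WP_1=\Omega\circ_W(PP_1)$. If the spectrum of $W$ lies in $[0,1]$, then $\|\Omega\circ_WP\|_F\le\|\Omega\|_F\|P\|_\infty$. After this section, the CQP notation of [12] is used only in subsection 2.3.

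## 2. Inner iteration framework.

Subsection 2.1 defines the solvers and gives two upper bounds. Subsection 2.2 states the lower bound, and subsection 2.3 transfers it to the ANE.

### 2.1. A family of limited-memory solvers.

**Definition 1.** A *$(q,B)$-solver* has registers $y_1,\dots,y_q\in\Re^N$. Initially $y_1=v$ and the other registers are zero. With $\varepsilon=2^{-B}$, it may execute the following *vector operations*:

- (a) $y_i\leftarrow Wy_j+\varepsilon\|W\|\,\|y_j\|\,g$;
- (b) $y_i\leftarrow\sum_j\alpha_jy_j+\varepsilon\big(\sum_j|\alpha_j|\,\|y_j\|\big)g$, for scalars $\alpha_j$ of its choice;
- (c) read the scalar $y_i^Ty_j+\varepsilon\|y_i\|\,\|y_j\|\,\zeta$;
- (d) $y_i\leftarrow g$.

Here $g\sim\mathcal N(0,I/N)$ and $\zeta\sim\mathcal N(0,1)$ are drawn independently in each operation. The solver chooses each operation as an arbitrary measurable function of the scalars it has read and of its own random bits. Its output is the final $y_1$, and it *succeeds* if $\|v-Wy_1\|\le\|v\|/4$.

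Scalar storage and scalar computation are free and exact. With a suitable $q$, the family contains CG, MINRES, and Chebyshev iteration, their block, restarted, deflated, and partially reorthogonalized variants, and limited-memory quasi-Newton methods. The model is invariant under orthogonal changes of basis and under rescaling of $W$ and $v$.

The following standard upper bounds serve for comparison.

**Proposition 2.1.** *Let $\epsilon\in(0,1)$, and let $B$ be at least a sufficiently large constant times $\log(2N\kappa/\epsilon)$. Then relative residual $\epsilon$ is reached with probability at least $0.9$*

*(a) by a $(4,B)$-solver that knows the extreme eigenvalues, in $\mathcal O(\sqrt\kappa\log(2\kappa/\epsilon))$ operations;*

*(b) by an $(N+2,B)$-solver, in $\mathcal O(N^2)$ operations.*

*Proof.* By Markov's inequality, all the variables $g$ and $\zeta$ in either run have norm at most $2^{B/2}$ with probability at least $0.95$.

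For (a), scale so that $\|v\|=1$ and the spectrum lies in $[1,\kappa]$. Let $\varrho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, let $u_0=u_{-1}=0$, and iterate

$$u_{t+1}=u_t+(1-\varrho)^2(v-Wu_t)+\varrho^2(u_t-u_{t-1}).$$

For each eigenvalue, both characteristic roots have modulus $\varrho$. If $f_i$ denotes the rounding error of step $i$, it follows that

$$\|u_t-W^{-1}v\|\le(2t+1)\varrho^t+(1-\varrho)^{-2}\max_{i<t}\|f_i\|.$$

Since $(1-\varrho)^{-2}\le\kappa$, induction gives $\|u_t\|=\mathcal O(\sqrt\kappa)$ and $\|f_t\|=\mathcal O(2^{-B/2}\sqrt\kappa)$. This proves (a).

For (b), draw $N$ random columns $G$, compute $G^TWG$ and $G^Tv$, solve this scalar system, and combine the columns. With probability at least $0.95$, both $\|G\|$ and $\|G^{-1}\|$ are at most $(2N)^{\mathcal O(1)}$. The relative residual is then at most $2^{-B/2}(2N\kappa)^{\mathcal O(1)}$. ∎

### 2.2. The lower bound.

Our main result is proved in section 3.

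**Theorem 2.2.** *There is an absolute constant $C_0\ge 2$ with the following property. Let $q,B\ge1$, $h\ge2$, and $N$ be integers, and suppose that*

$$C_0\,q\,h^3B^{21}\le N\le2^B,\qquad 1\le\kappa\le2^B .$$

*Then there are a positive diagonal matrix $W$, of order $N$ and condition number $\kappa$, and a unit vector $v\ge0$ such that every $(q,B)$-solver executing at most*

$$h^{-2}\kappa^{\alpha},\qquad \alpha:=\frac{\log h}{2\log(C_0\,h\,q\,B^{14})}, \tag{2}$$

*vector operations succeeds with probability at most $2^{-B}$.*

**Corollary 2.3.** *Let $\theta\in(0,1/2)$ and $N,\kappa\le2^B$. The conclusion of Theorem 2.2 holds with (2) replaced by*

*(a) $\kappa^{1/2-\theta}$, if $2qB\le\min\{N,\kappa\}^{c\theta^2}$, where $c>0$ is an absolute constant;*

*(b) $\kappa^{\theta/10}$, if $q\le N^{1-\theta}$, $B\le N^{\theta/100}$, $\kappa\ge N^{45}$, and $N$ is sufficiently large in terms of $\theta$.*

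*Proof.* For (a), take $h=\lceil(C_0qB^{14})^{1/\theta}\rceil$. If $c$ is small, then $h\le\min\{N,\kappa\}^{\theta/4}$. Hence $C_0qh^3B^{21}\le h^4\le N$ and $h^{-2}\ge\kappa^{-\theta/2}$. Also $\alpha\ge1/(2+2\theta)\ge(1-\theta)/2$.

For (b), take $h=\lfloor N^{\theta/4}\rfloor$. For large $N$ we have $C_0qh^3B^{21}\le N$ and $\alpha\ge\log h/(2\log N)\ge\theta/9$. Finally, $h^{-2}\ge\kappa^{-\theta/90}$. ∎

By Proposition 2.1(a), the exponent $1/2$ in part (a) cannot be increased. By Proposition 2.1(b), the storage $N^{1-\theta}$ in part (b) cannot be replaced by $N+2$.

### 2.3. Application to the ANE.

The method of [12] solves

$$\min\{\tfrac12x^TVE^2V^Tx+c^Tx:\ Ax=b,\ x\ge0\}.$$

We need only the case $E=I$ with no equality constraints. At an iterate $(x,s,z)$, put $X=\mathrm{Diag}(x)$, $S=\mathrm{Diag}(s)$, $D^2=XS^{-1}$, and $\mu=x^Ts/n$, and let $e$ be the vector of ones. Then $\tilde A=[V^T\ I]$ and $\tilde D=D\oplus I$, and the ANE [12, (22)] is

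$$(V^TD^2V+I)\Delta z=V^T\big(x-\sigma\mu S^{-1}e-D^2(s+Vz-c)\big)-(V^Tx+z). \tag{3}$$

Here $\sigma\in(0,4/5)$ is the centering parameter. The inner solver must reduce the preconditioned residual to $\xi\sqrt\mu$, where $\xi\le\sigma/(4\sqrt n)$ [12, (51)]. The number $\varphi_{\tilde A}$ is the maximum of $\|\tilde A_{\mathcal B}^{-1}\tilde A\|_F$ over all bases $\mathcal B$.

The method also uses a point with $V^T\bar x+\bar z=0$ and $\bar s+V\bar z=c$. We call the starting data *admissible* if $x^0_is^0_i$ is constant and $(x^0,s^0)$ dominates both $|(\bar x,\bar s)|$ and an optimal pair $(x^*,s^*)$. Such data meet the requirements of [12, Theorem 3.5].

**Theorem 2.4.** *Let $(W,v)$ be as in Theorem 2.2, and let $\sigma\in(0,4/5)$. There is a CQP with $N$ variables and admissible starting data for which $\kappa\le\varphi_{\tilde A}^2\le8N\kappa$ and the following hold in the first outer iteration. The MWB-preconditioned ANE is $Wu=v$, up to scalar factors on $W$ and $v$. The prescribed initial guess is zero. The inner stopping test implies success in the sense of Definition 1.*

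*Proof.* Scale $W$ so that its spectrum lies in $[2,2\kappa]$. Set

$$V=2(W-I)^{1/2},\quad\bar x=\sigma(e-2V^{-1}v),\quad\bar s=4e,\quad\bar z=-V\bar x,\quad c=\bar s+V\bar z,$$

and start at $(x^0,s^0,z^0)=(e,4e,\bar z)$. Since $V\succeq2I$, we have $0\le\bar x\le e$. The optimal pair is given by $x_i^*=\max\{0,-c_i/V_{ii}^2\}\le1$ and $s_i^*=\max\{0,c_i\}\le4$. So the data are admissible.

We have $D=I/2$. Hence the MWB is the identity block of $\tilde A$, and the preconditioner is $I$. Equation (3) becomes $W\Delta z=-2\sigma v$. The initial guess [12, (53)] is a linear image of $z^0-\bar z=0$. The tolerance is $2\xi\le\sigma/2$, which is one quarter of $\|2\sigma v\|$. Finally, a basis takes exactly one of the two columns supported in each row, so $\varphi_{\tilde A}^2=\sum_i(1+V_{ii}^2)\in[\kappa,8N\kappa]$. ∎

For example, fix $\theta$ and the parameters of the method, let $\kappa\to\infty$, and take $q=B=\lceil\log_2\kappa\rceil^2$. Corollary 2.3(a) then gives CQP problems of dimension polylogarithmic in $\varphi_{\tilde A}$ on which every $(q,B)$-solver needs $\varphi_{\tilde A}^{1-3\theta}$ operations for a single ANE. By Proposition 2.1(a), $\mathcal O(\varphi_{\tilde A}\log\varphi_{\tilde A})$ operations suffice.

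## 3. Obtaining the lower bound via round elimination.

Subsection 3.1 constructs the hard system. Subsection 3.2 introduces a game that dominates all solvers and uses it to prove Theorem 2.2.

### 3.1. The hard system.

Two large absolute integer constants will be used. The constant $c_0$ is chosen first, and $c_1\ge c_0+20$ is chosen afterwards. Set

$$\Lambda=2^B,\quad K=c_1B^2,\quad d=K^2,\quad w=4hqd,\quad k=hd^2,\quad r=hwd,\quad\rho=kr,\quad\delta=w^{-2}d^{-5}. \tag{4}$$

Then $\delta^{-1}=(4c_1^7hqB^{14})^2$. We take $C_0=21c_1^{10}$.

Let $L$ be the largest integer with $\delta^{-(L+1)}\le\kappa$. Since $\kappa<\delta^{-(L+2)}$ and $\delta^{-\alpha}\le h$,

$$h^{-2}\kappa^\alpha<h^L. \tag{5}$$

If $L\le0$, no operation is allowed, and any admissible pair with $W\succeq2I$ proves the theorem. We therefore assume $L\ge1$. Note that $L\le B$ and $h^L\le\Lambda^{1/2}$.

Let $H(a,b)$ be the diagonal matrix whose eigenvalues are the zeros $\sin^2((2i-1)\pi/(4a))$, $1\le i\le a$, of $T_a$, each with multiplicity $b$. Define

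$$F=H(k,r),\qquad M=H(2d+1,\rho+q),\qquad W_0=F,\qquad W_j=M\oplus F\oplus\delta W_{j-1}. \tag{6}$$

The distinct eigenvalues of $F$ are denoted by $\lambda_1<\dots<\lambda_k$, and those of $M$ by $\nu_1,\dots,\nu_{2d+1}$. The block $F$ will bound the polynomials that a solver can apply. The block $M$ will hide the inner products between random vectors.

We call the coordinates of $W_0$ inside $W_j$ the *core*. Let $v\ge0$ be a unit vector supported on the core, whose component in the $i$th eigenspace of $W_0$ has squared length

$$\omega_1=\frac12+\frac1{2k},\qquad\omega_i=\frac1{2k}\quad(i>1).$$

The order of $W_L$ is at most $5Ld\rho=20Lqh^3K^{10}<N$. Since $\delta\le1/(4k^2)\le\lambda_1\le1/k^2$, its condition number is at most $\delta^{-(L+1)}\le\kappa$. The matrix of Theorem 2.2 is

$$W=W_L\oplus(\|W_L\|/\kappa)I,$$

where the last block brings the order to $N$. All dimensions occurring below are at most $\Lambda$.

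### 3.2. The moment game.

Put $\eta=\Lambda^{-20}$ and $\sigma_j=\Lambda^{-20-c_0(L-j)}$ for $0\le j\le L$. Then $\sigma_0\ge2^{-K}$.

**Definition 2.** In the *game $\mathcal G_j$*, the state $X$ is a matrix with $q$ columns in the space of $W_j$. It is hidden from the player. Initially $X=[v/(4\sqrt q),0]+\eta\Xi$, where $\Xi$ always denotes a new Gaussian matrix. A round has three steps.

1. A hidden Gaussian matrix $G$ with $w$ columns is drawn. Let $\Omega=[X,G]$.
2. The player observes $\Omega^TT_i(W_j)\Omega$ for $0\le i\le2d$, with an independent $\mathcal N(0,\sigma_j^2)$ error in every entry.
3. The player chooses a $(q+w)\times q$ matrix polynomial $C$ of degree at most $d$. The new state is $Y+\eta\Xi$, where $Y=\Omega\circ_{W_j}C$.

The player may randomize and remembers all observations. The game is *lost* as soon as a state has $\|X\|>1$. It is *won* if this never happens and the core part $x$ of the first column of the last state satisfies $\|v-aFx\|\le1/3$ for some $a\in\Re$.

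The following three lemmas are proved in section 4.

**Lemma 3.1.** *If a $(q,B)$-solver succeeds on $(W,v)$ within $h^L$ operations with probability $p$, then some strategy wins $\mathcal G_L$ in $h^L$ rounds with probability at least $p-h^L\Lambda^{-2}$.*

**Lemma 3.2.** *No strategy wins $\mathcal G_0$ in one round with probability greater than $\Lambda^{-2}$.*

**Lemma 3.3.** *Let $1\le j\le L$. If some strategy wins $\mathcal G_j$ in $h^j$ rounds with probability $p$, then some strategy wins $\mathcal G_{j-1}$ in $h^{j-1}$ rounds with probability at least $p-h^j\Lambda^{-2}$.*

*Proof of Theorem 2.2.* By (5), the solver executes at most $h^L$ operations. Apply Lemma 3.1, then Lemma 3.3 for $j=L,\dots,1$, and finally Lemma 3.2. The probability of success is at most

$$\Big(h^L+\sum_{j=1}^Lh^j+1\Big)\Lambda^{-2}\le4\Lambda^{-3/2}\le\Lambda^{-1}.\qquad∎$$

## 4. Technical results.

Subsection 4.1 collects auxiliary estimates, and subsection 4.2 proves Lemmas 3.1 and 3.2. Subsection 4.3 constructs a sampler, which is used in subsection 4.4 to prove Lemma 3.3.

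Implied constants in this section are absolute and do not depend on $c_0$ or $c_1$. A quantity is *moderate* if its norm is at most $\Lambda^{\mathcal O(1)}$. An event is *rare* if its probability is at most $\Lambda^{\mathcal O(1)}e^{-cK}$ for an absolute $c>0$. A union of $\Lambda^{\mathcal O(1)}$ rare events is rare, and for large $c_1$ it has probability at most $\Lambda^{-3}$.

### 4.1. Auxiliary estimates.

We use four standard facts.

**(F1)** For an $a\times b$ Gaussian matrix $G$, except with probability $2e^{-t^2/2}$, we have $s_{\min}(G)\ge\sqrt a-\sqrt b-t$ and $\|G\|\le\sqrt a+\sqrt b+t$ [6].

**(F2)** Let $A$ be symmetric, of order $a\ge K$, and let $G$ be Gaussian. Each entry of $G^TAG-(\operatorname{tr}A)I$ is $\mathcal O(\|A\|\sqrt{aK})$, except with probability $2e^{-K}$. This is Bernstein's inequality [22].

**(F3)** In dimension $a$, the distance between $\mathcal N(0,I)$ and $\mathcal N(x,(1+t)I)$ is $\mathcal O(\|x\|+\sqrt a\,|t|)$.

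**(F4)** For positive semidefinite matrices, $\|A_1^{1/2}-A_2^{1/2}\|\le\|A_1-A_2\|^{1/2}$. On matrices $\succeq I/2$, the square root and the inverse are Lipschitz with absolute constants [2, Chapter X].

We also use the following *comparison principle*. Suppose that a simulation generates a history one entry at a time. Suppose that, given its whole past including auxiliary variables, the law of entry $t$ is within distance $\epsilon_t$ of the law that a reference process prescribes after the same history. Then the laws of the complete histories are within distance $\sum_t\mathbb E\epsilon_t$. This follows by coupling the entries in turn.

**Lemma 4.1.** *Let $x_1,\dots,x_a$ be the zeros of $T_a$.*

*(a) If $p=\sum_{i\le n}c_iT_i$ has vector coefficients and $n<a$, then*

$$\frac12\sum_i\|c_i\|^2\le\|p\|_\infty^2\le\frac{2n+1}a\sum_{i=1}^a\|p(x_i)\|^2 .$$

*(b) Let $\Psi$ be a matrix in the space of $F$, with blocks $\Psi_i$ in the eigenspaces. If $\deg P<k$, then $\|\Psi\circ_FP\|\ge\min_is_{\min}(\Psi_i)\,\|P\|_\infty/\sqrt2$.*

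*(c) If $\deg P\le(h+2)d$, then on $[0,1]$ the polynomial $P(\delta\lambda)$ differs from its Taylor polynomial of degree $K$ at zero by at most $2^{-K}\|P\|_\infty$.*

*Proof.* Discrete orthogonality gives $a^{-1}\sum_i\|p(x_i)\|^2=\|c_0\|^2+\frac12\sum_{i\ge1}\|c_i\|^2$. Together with $\|p\|_\infty\le\sum_i\|c_i\|$ and the Cauchy–Schwarz inequality, this proves (a).

For (b), apply (a) to $P(\lambda)y$ and use $\|(\Psi\circ_FP)y\|^2=\sum_i\|\Psi_iP(\lambda_i)y\|^2$.

For (c), Markov's inequality states that $\|P'\|_\infty\le2n^2\|P\|_\infty$ in degree $n$. Hence the coefficient of $\lambda^i$ in $P(\delta\lambda)$ has norm at most $(2n^2\delta)^i\|P\|_\infty\le2^{-i}\|P\|_\infty$. ∎

**Lemma 4.2.** *Let $\Omega=[Y,0]+G$ be a matrix in the space of $F$ with at most $3hw$ columns. Suppose that $Y$ has $q$ columns and that $G$ is Gaussian and independent of $Y$. Then, outside a rare event, $s_{\min}(\Omega_i)\ge\sqrt r/2$ for all $i\le k$.*

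*Proof.* Project $\Omega_i$ onto a subspace of dimension $r-q$ orthogonal to the columns of $Y_i$. The result is Gaussian. By (F1), its least singular value is at least $\sqrt{r-q}-\sqrt{3hw}-\sqrt K\ge\sqrt r/2$ outside a rare event. ∎

### 4.2. Proofs of Lemmas 3.1 and 3.2.

*Proof of Lemma 3.1.* The player can generate the padding coordinates of $W$ itself and add their contribution to each observation. We may therefore play the game on $W$. Extend the solver to exactly $h^L$ operations by appending inner products. We simulate one operation per round.

The player knows which registers are zero. For every other register it keeps a scalar $a_i>0$, and the simulated register is defined as $y_i=a_i\bar x_i$. Here $\bar x_i$ is column $i$ of the state just after that register was last written. Initially $\bar x_1=v/(4\sqrt q)$. Columns that are not being written are copied. Outside a rare event, we maintain

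$$\Lambda^{-3}\le\|\bar x_i\|\le\frac1{2\sqrt q},\qquad\|x_i-\bar x_i\|\le\Lambda^{-18}, \tag{7}$$

where $x_i$ is the current column. The second bound also applies to zero registers, with $\bar x_i=0$. It holds because each of at most $\Lambda^{1/2}+1$ noise terms has norm at most $2\eta\sqrt N$. In particular, the game is not lost.

The observation for $T_0$ gives every $\bar x_i^T\bar x_j$ to within $\Lambda^{-17}$. Hence the player knows each $\|y_i\|$ with relative error at most $\Lambda^{-11}$, and each $y_i^Ty_j$ with error at most $\Lambda^{-11}\|y_i\|\|y_j\|$. To simulate (c), it adds its own normal error, with the estimated variance, to the estimated inner product.

Every other operation returns $y+\tau\varepsilon'g$, where $\|y\|\le\tau$ and $\varepsilon'\in\{\varepsilon,1\}$. The scale $\tau$ equals $\|W\|\|y_j\|$ in (a), $\sum_j|\alpha_j|\|y_j\|$ in (b), and $1$ in (d). If $\tau=0$, the player knows this and writes a zero column.

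Otherwise it has an estimate $\hat\tau$ with relative error at most $\Lambda^{-11}$. Using the current columns in place of the $\bar x_j$ gives a vector $\hat y$ with $\|\hat y-y\|\le\Lambda^{-15}\tau$. The player sets $a_i=8\sqrt q\,\hat\tau$ and writes $(\hat y+\hat\tau\varepsilon'g)/a_i$, where $g$ is the first column of $G/\sqrt N$. The estimates do not use the observations involving $G$. The new register therefore has law

$$\mathcal N\big(\hat y,\ (\hat\tau^2\varepsilon'^2/N+a_i^2\eta^2)I\big).$$

Outside a rare event its norm lies between $\tau\varepsilon'/2$ and $3\tau$, which preserves (7).

By (F3), each simulated operation is within distance $\Lambda^{-9}$ of the true one outside a rare event. By the comparison principle, the simulated solver succeeds, with (7) valid throughout, with probability at least $p-h^L\Lambda^{-2}$. In that case $\|W\|\|y_1\|\le2\kappa$, so $\|v-a_1Wx_1\|\le1/4+2\Lambda^{-14}\le1/3$. Restricting to the core shows that the game is won. ∎

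*Proof of Lemma 3.2.* The game uses $w+2q$ Gaussian columns. In each eigenspace of $F$, they span a uniformly distributed subspace of dimension $w+2q$ in $\Re^r$. By (F1), outside a rare event, each component of $v$ keeps at least half of its squared length when this subspace is projected out.

After these projections, any residual $v-aFx$ equals the projection of $p(F)v$, for some polynomial with $p(0)=1$ and $\deg p\le d+1$. Thus

$$\|v-aFx\|^2\ge\tfrac12\sum_i\omega_ip(\lambda_i)^2 .$$

Suppose that the sum is at most $1/4$. Then $k^{-1}\sum_ip(\lambda_i)^2\le1/2$, so $\|p\|_\infty^2\le d+2$ by Lemma 4.1(a). Markov's inequality gives

$$|p(\lambda_1)-1|\le2(d+1)^2\sqrt{d+2}\,/k^2\le1/4 .$$

Therefore $\omega_1p(\lambda_1)^2\ge9/32$, a contradiction. It follows that $\|v-aFx\|^2>1/8>1/9$. ∎

### 4.3. Sampling a shifted Wishart law.

Let $S=(S_1,\dots,S_{2d+1})$ consist of independent $w\times w$ Wishart matrices with $\rho$ degrees of freedom. Their joint density is [17]

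$$f(S)\propto\prod_i(\det S_i)^{a}e^{-\operatorname{tr}S_i/2},\qquad a=(\rho-w-1)/2 .$$

The next lemma shows that a slightly shifted copy of $S$ can be sampled while reading very few entries of the shift. Put

$$\beta=\frac{\sqrt\rho}{100\,d\,w^2}.$$

**Lemma 4.3.** *Let $\Delta=(\Delta_1,\dots,\Delta_{2d+1})$ consist of symmetric matrices with entries in $[-\beta,\beta]$. There is a randomized procedure with the following properties. It first chooses a set $\mathcal I\subseteq\{1,\dots,w\}$ with $|\mathcal I|\le2d$, without looking at $\Delta$. It then reads only the entries of $\Delta$ indexed by $\mathcal I\times\mathcal I$. If each is read with error at most $\zeta$, its output is within distance $\Lambda^{\mathcal O(1)}(e^{-cK}+\zeta)$ of the law of $S+\Delta$.*

*Proof.* Call $S$ *regular* if $\|S_i-\rho I\|\le6\sqrt{\rho w}$ for all $i$. We have $\|\Delta_i\|\le w\beta\le\sqrt{\rho w}$. So (F1), with $t=\sqrt w$, shows that $S+\Delta$ is regular outside a rare event.

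For regular $S$ we have $\|S_i^{-1}\|\le2/\rho$ and $\|\frac12I-aS_i^{-1}\|\le8\sqrt{w/\rho}$. Moreover,

$$\log\frac{f(S-\Delta)}{f(S)}=\sum_i\Big[\operatorname{tr}\big((\tfrac12I-aS_i^{-1})\Delta_i\big)-a\sum_{n\ge2}\frac{\operatorname{tr}\big((S_i^{-1}\Delta_i)^n\big)}n\Big]. \tag{8}$$

Give a power series $\sum_\gamma c_\gamma\Delta^\gamma$ in the entries of $\Delta$ the norm $\sum_\gamma|c_\gamma|(2\beta)^{|\gamma|}$. This norm is submultiplicative.

The absolute values of the entries of a $w\times w$ matrix $A$ sum to at most $w^{3/2}\|A\|$. Write $x=\beta w^2/\sqrt\rho=1/(100d)$. The linear term in each bracket of (8) then has norm at most $16x$. The $n$th trace has norm at most $(4\beta w^{3/2}/\rho)^n$, so the remaining terms of the bracket have total norm at most $8x^2$. Hence (8) has norm at most $17(2d+1)x<\log2$. Exponentiating gives

$$\frac{f(S-\Delta)}{f(S)}=1+\sum_{\gamma\ne0}c_\gamma(S)\Delta^\gamma,\qquad\sum_{\gamma\ne0}|c_\gamma(S)|(2\beta)^{|\gamma|}\le1. \tag{9}$$

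A *trial* runs as follows. Draw $S\sim f$, and reject it if it is not regular. Otherwise select a multi-index $\gamma$ with probability $|c_\gamma|\beta^{|\gamma|}$, and select none with the remaining probability. Accept $S$ with probability

$$\tfrac12\big(1+\operatorname{sign}(c_\gamma)\,\Delta^\gamma/\beta^{|\gamma|}\big),$$

or with probability $1/2$ if none was selected.

By (9), accepted samples have subprobability density $\frac12f(S-\Delta)$ on the regular set. So a trial accepts with probability at least $1/3$, and an accepted sample has the law of $S+\Delta$ conditioned on regularity.

Draw the pairs $(S,\gamma)$ for $K$ trials in advance, and return the first accepted sample. By (9), some $|\gamma|$ exceeds $K$ with probability at most $K2^{-K}$. In that case we take $\mathcal I=\emptyset$ and return anything. Otherwise the selected monomials involve at most $2K^2=2d$ row and column indices, and these form $\mathcal I$. All trials reject with probability at most $(2/3)^K$. Finally, reading errors change each acceptance probability by at most $K\zeta/\beta$, once the readings are clipped to $[-\beta,\beta]$. Since $1/\beta$ is moderate, the lemma follows. ∎

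### 4.4. Proof of Lemma 3.3.

Write $W'=W_{j-1}$. We call $\mathcal G_j$ the *outer game* and $\mathcal G_{j-1}$ the *inner game*. By fixing its random bits, we may assume that the outer strategy is deterministic. We construct an inner player, the *simulator*, that carries out a *window* of $h$ outer rounds in each inner round. An error is *small* if its norm is at most $\sigma_{j-1}\Lambda^{\mathcal O(1)}$. Recall that $2^{-K}\le\sigma_{j-1}$.

According to (6), split each outer matrix as $X=(X^M,X^F,X')$. Let $X_i^M$ be the block belonging to $\nu_i$. The simulator keeps $X^M$ and $X^F$ as numerical arrays, and it draws their initial values itself. At the start of each window, $X'$ is the state of the inner game.

The outer game is invariant under rotations of the eigenspaces of $M$. We may therefore modify it so that, just before the noise is added, each $Y_i^M$ is replaced by $((Y_i^M)^TY_i^M)^{1/2}$ padded with zero rows. We also identify all lost histories with a single absorbing symbol. Neither change affects the probability of winning.

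**Representation within a window.** The $w$ Gaussian columns of the inner round form a *supply*, which the simulator uses in order. It consults only the observed entries that involve the inner state and the columns used so far. Thus the unused columns remain Gaussian and independent of its past.

Let $\Omega'$ consist of the inner state divided by $\eta$, followed by the used columns. Let $\Omega^F$ consist of the value of $X^F/\eta$ at the start of the window, followed by the $F$-parts of all matrices $G$ and $\Xi$ drawn so far in the window.

The simulator maintains two lists of columns, $\Psi^F$ and $\Psi'$, of equal length. It also maintains numerical coefficients $P$, $O$, $R$, $E$. After $t$ rounds of the window they satisfy

$$X^F=\Psi^F\circ_FP,\qquad X'=\Psi'\circ_{\delta W'}P,\qquad\deg P\le td,\qquad\|P\|_\infty\le1, \tag{10}$$

$$\Psi^F=\Omega^FO,\qquad\Psi'=\Omega'R+\Psi'\circ_{W'}E. \tag{11}$$

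The coefficients in (11) have these properties:

- $O$ has orthonormal columns.
- $R$ is block diagonal, with singular values in $[1/2,2]$.
- $E$ is a strictly block upper triangular polynomial of degree at most $K$, with $\|E\|_\infty^2\le t/(4h)$.

Initially $P=\eta I$, $O=R=I$, and $E=0$. Relations (10) and (11) *define* the hidden matrices $\Psi'$ and $X'$ exactly, in terms of the coefficients actually computed. For this reason the approximation errors below are not amplified from one round to the next.

**Lemma 4.4.** *Suppose that the game has not been lost and that (11) holds with the stated bounds. Let*

$$\Phi=[T_0(W')\Psi',\dots,T_K(W')\Psi'],\qquad\Gamma=\Phi^T\Phi .$$

*Outside a rare event, the following hold.*

*(a) If $\deg P_1\le K$, then $\|\Psi'\circ_{W'}P_1\|\ge\sqrt r\,\|P_1\|_\infty/9$. Also, $\Gamma\succeq I$ and $\Gamma$ is moderate.*

*(b) Up to a small error, $\Phi=\Omega'\circ_{W'}P_2$ for a known moderate polynomial $P_2$ of degree at most $d$. The simulator can compute $\Gamma$, $\Phi^T\Theta$, and $\Theta^T\Theta$ with small error, where $\Theta$ is the next block of the supply.*

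*(c) If $P_1$ is known and moderate and $\deg P_1\le(h+2)d$, then $\Psi'\circ_{\delta W'}P_1=\Phi A$ up to a small error, for a known moderate matrix $A$.*

*Proof.* By (11), $\Psi'=\Omega'\circ_{W'}R(I-E)^{-1}$. Since $\Omega'$ is moderate, so are $\Psi'$ and $\Gamma$.

The matrix $W'$ has $F$ as a direct summand, and Lemma 4.2 applies to the corresponding part of $\Omega'$. In the $i$th eigenspace of that summand,

$$s_{\min}(\Psi'_i)\ge\frac{\sqrt r}2\cdot\frac12\cdot\frac23=\frac{\sqrt r}6 .$$

Lemma 4.1(b) gives the inequality in (a), and Lemma 4.1(a) then gives $\Gamma\succeq I$.

For (b), replace $(I-E)^{-1}$ by $\sum_{i<K}E^i$. The error is at most $2^{1-K}$ in $\|\cdot\|_\infty$. After multiplication by $T_0,\dots,T_K$, the degree is at most $K^2=d$. Expand in Chebyshev polynomials, whose coefficients are moderate by Lemma 4.1(a). The identity $2T_aT_b=T_{a+b}+T_{|a-b|}$ then expresses the three required matrices as moderate linear combinations of the moments observed in the inner round.

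Part (c) follows from Lemma 4.1(c). ∎

**Simulation of one round.** Fix the past of the simulator, and consider a true outer round started from the simulated state, with Gaussian matrix $G=(G^M,G^F,G')$. We change this round in four steps until the simulator can perform it, and we bound the distance incurred at each step.

*Step 1: the block $M$.* Let $\Pi_i$ be an orthogonal projector of rank $q$ whose range contains the columns of $X_i^M$. The simulator draws $G^F$ and the matrices $\Pi_iG_i^M$ itself. The matrices

$$S_i=(G_i^M)^T(I-\Pi_i)G_i^M$$

are independent of these and of $G'$, and they have the law of subsection 4.3.

Let $\ell_i$ be the Lagrange polynomials of the nodes $\nu_i$, and put

$$A_i=\ell_i(\delta W')-\ell_i(0)I,\qquad\Delta_i=G'^TA_iG'-(\operatorname{tr}A_i)I,\qquad\tilde S_i=S_i+\Delta_i .$$

Every polynomial $p$ of degree at most $2d$ equals $\sum_ip(\nu_i)\ell_i$. Therefore

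$$\sum_ip(\nu_i)S_i+G'^Tp(\delta W')G'=p(0)\,G'^TG'+\sum_ip(\nu_i)\big(\tilde S_i+(\operatorname{tr}A_i)I\big). \tag{12}$$

Lemma 4.1(a) gives $\|\ell_i\|_\infty\le\sqrt2$, so $\|A_i\|\le12d^2\delta$ by Markov's inequality. The order of $W'$ is at most $5Ld\rho$, and $KL\le d$. By (F2), outside a rare event every entry of $\Delta$ is

$$\mathcal O\big(d^2\delta\sqrt{KLd\rho}\big)=\mathcal O\big(\sqrt\rho/(d^2w^2)\big).$$

This is at most $\beta$ when $c_1$ is large.

We now draw $\tilde S$ by Lemma 4.3 and define $S=\tilde S-\Delta$. The set $\mathcal I$ is chosen first. The columns $G'_{\mathcal I}$ are taken from the supply and appended to $\Psi'$, and $G^F_{\mathcal I}$ is appended to $\Psi^F$. The entries of $\Delta$ to be read depend only on $G'_{\mathcal I}$. By Lemma 4.4(b) and (c), they are available with small error. This step therefore costs a small distance, apart from rare events.

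Let $\mathcal J$ be the complement of $\mathcal I$. Given everything drawn so far, including $\tilde S$, the matrix $G'_{\mathcal J}$ is Gaussian.

*Step 2: the observation.* Form $\Phi$ and $\Gamma$ from the enlarged list, and let $U=\Phi\Gamma^{-1/2}$. This matrix has at most $4Kw$ columns, and they are orthonormal. By the polar decomposition of a Gaussian matrix [17],

$$G'_{\mathcal J}=UZ+U_\perp\Sigma^{1/2}, \tag{13}$$

where $Z$, $\Sigma$, and $U_\perp$ are independent. Here $Z$ is Gaussian and $U_\perp$ is a uniformly distributed orthonormal frame orthogonal to $U$. The matrix $\Sigma$ is Wishart, with as many degrees of freedom as the codimension of the range of $U$. This codimension is at least $\rho/2$. The simulator draws $Z$ and $\Sigma$ itself.

By (12), the mean of the outer observation is determined by quantities already known and by

$$G'^TG',\qquad X'^TT_i(\delta W')X',\qquad X'^TT_i(\delta W')G'\qquad(0\le i\le2d). \tag{14}$$

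By (10) and Lemma 4.4(c), each $T_i(\delta W')X'$ equals $\Phi A$ up to a small error, with $A$ known and moderate. The columns of $G'_{\mathcal I}$ are columns of $\Phi$. Moreover,

$$\Phi^TG'_{\mathcal J}=\Gamma^{1/2}Z,\qquad (G'_{\mathcal J})^TG'_{\mathcal J}=Z^TZ+\Sigma .$$

By Lemma 4.4 and (F4), the simulator can thus compute (14) with small error, without using $U_\perp$.

We replace the mean of the observation by this estimate and add new $\mathcal N(0,\sigma_j^2)$ errors. By (F3), the cost is at most $\Lambda^{\mathcal O(1)}\sigma_{j-1}/\sigma_j$, apart from rare events. After this change, the move $C$ of the outer strategy is chosen independently of $U_\perp$.

*Step 3: the selected columns.* Split the rows of $C$ as $C_X$ and $C_G$, and split those of $C_G$ as $C_{\mathcal I}$ and $C_{\mathcal J}$. Choose $Q$ with $q(d+1)$ orthonormal columns whose range contains the columns of all coefficients of $C_{\mathcal J}$. Put

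$$J=G'_{\mathcal J}Q,\qquad P^+=\begin{pmatrix}PC_X\\C_{\mathcal I}\\Q^TC_{\mathcal J}\\\eta I\end{pmatrix},$$

where $P$ is the polynomial from the start of the round. After $[G^F_{\mathcal J}Q,\Xi^F]$ is appended to $\Psi^F$ and $[J,\Xi']$ to $\Psi'$, the two identities in (10) hold for the new state with $P^+$ in place of $P$. The list $\Psi^F$ keeps the form $\Omega^FO$.

Since $\deg P^+\le hd<k$, Lemmas 4.1(b) and 4.2 show that the new state has norm at least $\|P^+\|_\infty$, outside a rare event. If $\|P^+\|_\infty>1$, the simulator declares the game lost. This changes the law only on a rare event. From now on, assume $\|P^+\|_\infty\le1$.

Let $\Theta$ be the next $q(d+1)$ columns of the supply. Since $U_\perp$ is independent of $(Z,\Sigma,Q)$, the matrix $U_\perp\Sigma^{1/2}Q$ is a uniform frame orthogonal to $U$, multiplied by $(Q^T\Sigma Q)^{1/2}$. Orthonormalizing $(I-UU^T)\Theta$ produces such a frame. So, without changing the law of $J$, we may take

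$$J=\Theta R_*+U(ZQ-U^T\Theta R_*),\qquad R_*=\big(\Theta^T(I-UU^T)\Theta\big)^{-1/2}(Q^T\Sigma Q)^{1/2}. \tag{15}$$

By (F1), outside a rare event the singular values of $R_*$ lie in $[3/4,4/3]$, and the second term of $J$ has norm $\mathcal O(\sqrt{Kw})$. That term lies in the range of $\Phi$. It therefore equals $\Psi'\circ_{W'}E_*$ for the list of Step 2 and a polynomial $E_*$ of degree at most $K$. By Lemma 4.4(a) and $r=hwK^2$,

$$\|E_*\|_\infty=\mathcal O\big(\sqrt{Kw/r}\big)\le\frac1{4\sqrt h}.$$

The coefficients $R_*$ and $E_*$ are explicit functions of $\Gamma$, $\Phi^T\Theta$, $\Theta^T\Theta$, $Z$, $\Sigma$, and $Q$. All matrices involved are moderate, and those that are inverted are $\succeq I$. By Lemma 4.4(b) and (F4), the simulator obtains approximations $\hat R_*$ and $\hat E_*$ with small error. It appends

$$\hat J=\Theta\hat R_*+\Psi'\circ_{W'}\hat E_*$$

to $\Psi'$ in place of $J$, and $\hat J-J$ is small. The singular values of $\hat R_*$ lie in $[1/2,2]$. The new block column of $E$ adds at most $1/(4h)$ to $\|E\|_\infty^2$. Hence (11) and its bounds are preserved.

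*Step 4: the new state.* The simulator computes $Y^F$ exactly. Since $\|P^+\|_\infty\le1$, using $\hat J$ for $J$ changes $Y'$ by a small amount. In the block $M$, set $\bar Y_i=[X_i^M,\Pi_iG_i^M]\,C(\nu_i)$, which is known. Then

$$(Y_i^M)^TY_i^M=\bar Y_i^T\bar Y_i+C_G(\nu_i)^T(\tilde S_i-\Delta_i)\,C_G(\nu_i). \tag{16}$$

The only unknown term is the one containing $\Delta_i$. It depends on $G'$ only through

$$G'C_G(\nu_i)=G'_{\mathcal I}C_{\mathcal I}(\nu_i)+JQ^TC_{\mathcal J}(\nu_i).$$

In particular, the whole new state depends on $U_\perp$ only through $J$, so the substitution (15) leaves the law of the round unchanged.

The coefficients in the last display are blocks of $P^+$. By Lemma 4.4(b) and (c), applied to the list containing $\hat J$, the simulator computes (16) with small error. It takes the square root of the positive part of its estimate. By (F4), the resulting error in $Y_i^M$ is at most $\sigma_{j-1}^{1/2}\Lambda^{\mathcal O(1)}$.

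It remains to add the noise. The simulator draws $\Xi^M$ and $\Xi^F$ itself. In the first $h-1$ rounds of the window, it takes $\Xi'$ from the supply and appends it to $\Psi'$. In the last round, it uses Lemma 4.4(b) and (c) to write $Y'$, up to a small error, as $\Omega'\circ_{W'}C'$ with $\deg C'\le d$. It plays the corresponding move in the inner game, which then adds $\eta\Xi'$.

In both cases the noise is independent of the error in $Y$. By (F3), the approximations in Steps 3 and 4 cost at most $\sigma_{j-1}^{1/2}\Lambda^{\mathcal O(1)}/\eta$, apart from rare events.

**Conclusion.** Each simulated round uses at most $2d+q(d+1)+q\le4qd$ columns. So the supply of $w=4hqd$ columns lasts for the whole window.

Since $\sigma_{j-1}=\Lambda^{-c_0}\sigma_j$, the expected distance between a simulated round and a true round is at most

$$\Lambda^{\mathcal O(1)}\big(\Lambda^{-c_0/2}+e^{-cK}\big).$$

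This includes the probability that a rare event has occurred earlier. Choosing $c_0$ and then $c_1$ large makes the bound at most $\Lambda^{-2}$. By the comparison principle, the simulated outer game is won with probability at least $p-h^j\Lambda^{-2}$.

The states of the inner game are the parts $X'$ of the simulated states at the window boundaries, and the two games have the same core. Therefore the inner game is won whenever the simulated outer game is won. ∎

## 5. Concluding remarks.

We have shown that, for the solvers of Definition 1, the loss of finite termination is not a defect of the CG recurrence. In the range of Corollary 2.3(a), no choice of coefficients and no use of random vectors improves the worst-case exponent $1/2$, even when $\sqrt\kappa$ is far larger than the dimension. In this model the inner iteration bound of [12] therefore describes a real cost. Avoiding it requires much more storage or precision, a better preconditioner, or access to the entries of the matrix.

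The restrictions of the model matter. The solver cannot read coordinates, so direct methods and preconditioners built from the entries of $W$ are not covered. Our matrices are diagonal only for convenience, since Theorem 2.2 holds equally for all their orthogonal conjugates. The errors are isotropic and Gaussian, and we make no claim about a particular hardware rounding rule. All vector operations are counted, so for a method that spends at most $a$ operations per product the bound on products is smaller by the factor $a$. The powers of $B$ have not been optimized, and the results are asymptotic.

For $q=N^{1-\theta}$ we obtain the exponent $\theta/10$ and do not know whether $1/2$ remains correct. The loss comes from Lemma 4.3, which requires the ratio $1/\delta$ between consecutive scales to exceed $w^2$, and hence $q^2$. It would also be of interest to extend Theorem 2.2 to componentwise stochastic rounding, where the rotation invariance used in subsection 4.4 is not available.
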